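\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}\newcommand{\CC}{\mathbb C}\newcommand{\HH}{\mathbb H}
\newcommand{\TT}{\mathbb T}\newcommand{\DD}{\mathbb D}\newcommand{\ZZ}{\mathbb Z}
\newcommand{\I}{\mathbf i}\newcommand{\J}{\mathbf j}\newcommand{\bq}{\mathbf q}
\newcommand{\bn}{\boldsymbol n}\newcommand{\bk}{\boldsymbol k}
\newcommand{\bt}{\boldsymbol\theta}
\newcommand{\cM}{\mathcal M}\newcommand{\cP}{\mathcal P_1}\newcommand{\cS}{\mathcal S}
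\newcommand{\cH}{\mathcal H}\newcommand{\cU}{\mathcal U}\newcommand{\cR}{\mathcal R}
\newcommand{\cG}{\mathcal G}\newcommand{\cE}{\mathcal E}\newcommand{\cB}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Optimal conditions for the Weyl eigenvalue distribution of quaternion block multilevel Toeplitz matrix sequences with integrable symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lailoune, Loi, and Serra-Capizzano proved that a single-axis quaternion block multilevel Toeplitz sequence has the eigenvalue distribution of its embedded symbol in two cases: the matrices are Hermitian, or the symbol is bounded and in the Tilli class. We replace both hypotheses by one, valid for all integrable symbols and for Fourier kernels with arbitrary axes. It requires that the eigenvalue law of the symbol dominate no positive multiple of the boundary law of a nonconstant function in the Hardy space $H^1$. The condition is optimal: every conjugation-invariant law with finite first moment that violates it belongs to a symbol for which the distribution fails. We deduce the exact form of Tilli's theorem in $L^p$. For $1\le p<\infty$, a closed set $E$ guarantees the distribution for all $L^p$ symbols with eigenvalues in $E$ if and only if it has empty interior and $|z|^p$ has no harmonic majorant on any component of $\CC\setminus E$. In particular, Tilli's topological condition is insufficient for every finite $p$. The results apply equally to complex Toeplitz sequences.
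\end{abstract}

\section{Introduction}\label{sec:intro}

Quaternion Toeplitz matrices represent convolutions of signals with three or four channels \cite{ELS}. As in the complex case, a basic question is whether the eigenvalues of a sequence of such matrices are distributed, in the Weyl sense, as those of a symbol. When this happens the distribution is called \emph{canonical}.

For complex block multilevel Toeplitz sequences with an $L^1$ symbol, the singular values always follow the symbol, and so do the eigenvalues in the Hermitian case \cite{TZ,Tilli98}. Otherwise the eigenvalue statement can fail completely, since $e^{i\theta}$ generates nilpotent matrices. Tilli \cite{Tilli99} proved that it holds for a bounded scalar symbol whose essential range has empty interior and connected complement. Donatelli, Neytcheva, and Serra-Capizzano \cite{DNS} extended this to bounded block multilevel symbols. The method rests on Mergelyan's theorem and needs boundedness. This limitation is pointed out in the recent work of Adriani and Tento \cite{AT}, who treat a family of bounded non-Hermitian block symbols with real eigenvalues and suggest that their approach may reach $L^2$.

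The closest work to ours is that of Lailoune, Loi, and Serra-Capizzano \cite{LLS}. They attach to a quaternion generating function $F$ and a single-axis Fourier kernel a complex \emph{embedded symbol} $G$. They then prove the singular value distribution for $F\in L^1$, and the eigenvalue distribution when the matrices are Hermitian or when $G$ is bounded and satisfies Tilli's condition \cite[Thms.~4.8 and 4.9]{LLS}. Kernels with several axes are left open there.

These theorems do not say what should replace Tilli's condition for unbounded symbols, or how much of it is needed for bounded ones. There is an evident obstruction. If $f$ is a nonconstant function in the Hardy space $H^1$, then $T_n(f)$ is triangular, and its eigenvalues all equal $f(0)$ instead of following the law $\mu_f$ of the boundary values. We prove that, as far as the eigenvalue law $\mu_G$ of the symbol can tell, this is the only obstruction. Call a probability measure $\mu$ \emph{rigid} if $\mu_f\le C\mu$ holds for no nonconstant $f\in H^1$ and no $C<\infty$. Our contributions are the following.

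\begin{enumerate}
\item If $F\in L^1$ and $\mu_G$ is rigid, the eigenvalue distribution is canonical. Conversely, every non-rigid law allowed by the quaternion symmetry is the law of a symbol for which the distribution fails (Theorem~\ref{thm:main}). The counterexample can have any block size when there are at least two levels; with one level we need large blocks.

\item For each $1\le p\le\infty$, each number of levels, and each block size, we determine the Borel sets $E$ such that all $L^p$ symbols with eigenvalues in $E$ are canonically distributed (Theorem~\ref{thm:range}). The two eigenvalue theorems of \cite{LLS} follow from the cases $p=1$, $E=\RR$, and $p=\infty$, $E$ compact.

\item We obtain concrete new classes (Corollary~\ref{cor:classes} and Section~\ref{sec:examples}). They include all $L^1$ symbols with real eigenvalues, and symbols whose eigenvalues fill a Jordan curve or a disc.

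\item All of this holds for kernels with arbitrary axes. We also extend the singular value distribution to these kernels, and lower the constant $4$ in the single-axis Schatten bound of \cite[Thm.~4.10]{LLS} to at most $2$ (Theorem~\ref{thm:embed}).
\end{enumerate}
To our knowledge, items 1 and 2 are new for complex Toeplitz matrices as well.

Several ingredients come from earlier work. Logarithmic potentials were applied to canonical distribution by Widom \cite{Widom}. The upper bound for the potential of a limiting eigenvalue measure is a standard idea; recent versions appear in \cite[Thm.~1.3]{Shapiro} and \cite[Sec.~3.1]{CKMYZ}. The link between ranges of $H^p$ functions and harmonic majorants is classical \cite{Hansen}, and the splitting of quaternion kernels follows \cite{Hitzer,LLS}. Approximation of Jensen measures by boundary laws, through corrections of high frequency, is due to Poletsky \cite{Poletsky} and Bu and Schachermayer \cite{BS}. Sundberg \cite{Sundberg} and Bishop \cite{Bishop} studied which measures are exactly boundary laws, and Bishop settled the bounded radial case. The main step here is to pass from a strict inequality between two arbitrary potentials to an exact domination $\mu_f\le C\mu$.

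\paragraph{Organization of the work.}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:rigid} describes rigid measures and their role for general matrix sequences. Section~\ref{sec:toeplitz} contains the Toeplitz theorems, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:concl} lists what remains open. Appendix~\ref{app:known} states the known results that we use. The proofs for Sections~\ref{sec:rigid} and~\ref{sec:toeplitz} are in Appendices~\ref{app:rigid} and~\ref{app:toeplitz}.

\section{Definitions and preliminary tools}\label{sec:prelim}

\subsection{Symplectic embedding}
We identify $\CC$ with the real span of $1,\I$ in $\HH$. An imaginary unit is a quaternion $\bq$ with $\bq^2=-1$. For $Z,W\in\CC^{s\times t}$ and $X\in\CC^{2s\times2t}$, put
\[
\Phi(Z+W\J)=\begin{bmatrix}Z&W\\-\overline W&\overline Z\end{bmatrix},
\qquad
X^\sharp=\mathsf J_s\overline X\,\mathsf J_t^{-1},
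\qquad
\mathsf J_s=\begin{bmatrix}0&I_s\\-I_s&0\end{bmatrix}.
\]
The map $\Phi$ is real-linear and injective, preserves products and adjoints, and has range $\{X:X^\sharp=X\}$. The singular values of $\Phi(A)$ are those of $A$, each taken twice. For square $A$, the eigenvalues of $\Phi(A)$ are the canonical right eigenvalues of $A$ and their conjugates \cite{Zhang}. We apply $\Phi$ blockwise to block matrices, which affects none of these facts.

We write $\|\cdot\|_p$ for the Schatten norms. The $L^p$ norm of a matrix function $X$ is the $L^p$ norm of $\|X(\cdot)\|_p$ for Lebesgue measure.

\subsection{Logarithmic potentials}
Let $\cM$ be the set of finite positive Borel measures $m$ on $\CC$ with $\int\log(1+|w|)\,dm<\infty$. Let $\cP$ be the set of probability measures with finite first moment. For $m,m'\in\cM$, define
\[
U^m(z)=\int\log|z-w|\,dm(w),
\qquad
m\prec m'\iff m(\CC)=m'(\CC)\ \text{ and }\ U^m\le U^{m'}\text{ on }\CC .
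\]
Our test functions form the convex cone
\[
\cS=\{\gamma+U^\alpha:\ \gamma\in\RR,\ \alpha\in\cM\text{ compactly supported},\ U^\alpha\text{ finite and continuous}\}.
\]
By Fubini's theorem,
\begin{equation}\label{eq:order}
m\prec m'\iff \int u\,dm\le\int u\,dm'\quad\text{for all }u\in\cS .
\end{equation}
For the implication from right to left, test with $\pm1$ and with the potentials of uniform measures on shrinking circles.

\subsection{Hardy spaces}
Let $\DD$ be the open unit disc and $H^p$ its Hardy space. Integrals over $\partial\DD$ are taken with normalized arc length. For $f\in H^1$, the \emph{boundary law} $\mu_f\in\cP$ is the image of normalized arc length under the boundary function of $f$.

\section{Rigid measures and the spectral distribution of matrix sequences}\label{sec:rigid}

For a square complex matrix $A$, let $\nu_A$ be the uniform probability measure on its eigenvalues, counted with multiplicity. Let $D\subset\RR^k$ have finite positive measure. The \emph{eigenvalue law} of a measurable $G:D\to\CC^{q\times q}$ is
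\[
\mu_G=\frac1{|D|}\int_D\nu_{G(x)}\,dx .
\]
Its support is the spectral essential range $R(G)$. If $G\in L^p$, then $\mu_G$ has a finite $p$-th moment. For $p=\infty$, this phrase will always mean that the support is bounded.

We write $\{A_n\}_n\sim_\lambda G$ if
\begin{equation}\label{eq:weyl}
\lim_{n\to\infty}\int\psi\,d\nu_{A_n}=\int\psi\,d\mu_G
\end{equation}
for all $\psi\in C_c(\CC)$. The relation $\sim_\sigma$ is defined in the same way with singular values. For quaternion matrices, both relations refer to $\Phi(A_n)$, as in \cite{LLS}.

\subsection{The analytic hull of a measure}

\begin{definition}\label{def:hull}
The \emph{analytic hull} of $\mu\in\cP$ is
\[
\cH(\mu)=\{f(0):\ f\in H^1\text{ nonconstant},\ \mu_f\le C\mu\text{ for some }C<\infty\}.
\]
The measure $\mu$ is \emph{rigid} if $\cH(\mu)=\varnothing$. We also let $\Omega(\mu)$ be the open set of points that have a neighborhood $V$ and a constant $C$ with
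\[
\sup_Vu\le C\int u\,d\mu\qquad\text{for all nonnegative }u\in\cS .
\]
\end{definition}

\begin{theorem}[Structure of the hull]\label{thm:hull}
Let $\mu\in\cP$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cH(\mu)=\Omega(\mu)$.
\item If $\nu\prec\mu$, then $U^\nu=U^\mu$ on $\CC\setminus\cH(\mu)$.
\item The measure $\mu$ is rigid if and only if $\nu\prec\mu$ implies $\nu=\mu$.
\end{enumerate}
\end{theorem}

Parts (a) and (c) give a dichotomy for subharmonic functions that resembles Thomson's theorem on bounded point evaluations for polynomials \cite{Thomson}. We do not use that theorem.

\begin{theorem}[Matrix sequences]\label{thm:seq}
Let $A_n\in\CC^{d_n\times d_n}$ with $d_n\to\infty$, and let $G\in L^1(D;\CC^{q\times q})$. Assume that
\[
\|A_n\|_1=O(d_n),\qquad \{A_n-zI\}_n\sim_\sigma G-zI\quad\text{for every }z\in\CC .
\]
Then $\{\nu_{A_n}\}$ is tight. Every weak limit point $\nu$ satisfies $\nu\prec\mu_G$, and $U^{\nu_{A_n}}\to U^\nu$ in $L^1_{\rm loc}(\CC)$ along the corresponding subsequence. Moreover:
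\begin{enumerate}[label=\textup{(\alph*)}]
\item $d_n^{-1}\log|\det(A_n-zI)|\to U^{\mu_G}(z)$ in $L^1(K\setminus\cH(\mu_G))$ for every compact $K$;
\item \eqref{eq:weyl} holds for every $\psi\in C_c(\CC)$ supported outside the closure of $\cH(\mu_G)$.
\end{enumerate}
In particular, $\{A_n\}_n\sim_\lambda G$ if $\mu_G$ is rigid.
\end{theorem}

The hypotheses hold, for instance, for every generalized locally Toeplitz sequence \cite{GS} with integrable symbol and trace norms $O(d_n)$.

\subsection{Criteria for rigidity}

\begin{definition}
Let $1\le p\le\infty$. A Borel set $E\subset\CC$ is \emph{$p$-rigid} if every $f\in H^p$ with $\mu_f(E)=1$ is constant. For $p<\infty$, a domain is \emph{$p$-wide} if $|z|^p$ has no harmonic majorant on it. A domain is \emph{$\infty$-wide} if it is unbounded.
\end{definition}

\begin{proposition}\label{prop:criteria}
Let $1\le p\le\infty$ and $\mu\in\cP$.
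\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\mu$ has a finite $p$-th moment and is carried by a $p$-rigid set, then $\mu$ is rigid.
\item A closed set is $p$-rigid if and only if it has empty interior and every component of its complement is $p$-wide.
\item For $p<\infty$, a domain containing an infinite open sector of angle $\pi/p$ is $p$-wide.
\item Every Borel polar set is $1$-rigid.
\item Suppose that $\mu$ is carried by a Jordan curve, and let $\omega$ be the harmonic measure of its interior at a fixed point. Then $\mu$ is rigid if and only if $\omega\le C\mu$ holds for no $C<\infty$.
\end{enumerate}
\end{proposition}

\section{Quaternion Toeplitz sequences with arbitrary axes}\label{sec:toeplitz}

\subsection{Kernels and embedded symbols}
Let $\TT^d=[-\pi,\pi)^d$. A \emph{kernel} consists of an ordered partition $S_1,\dots,S_\ell$ of $\{1,\dots,d\}$, imaginary units $\bq_1,\dots,\bq_\ell$, and an integer $0\le\ell_0\le\ell$. For $F\in L^1(\TT^d;\HH^{s\times t})$ and $\bk\in\ZZ^d$, set
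\[
e_j=\exp\Bigl(-\bq_j\sum_{h\in S_j}k_h\theta_h\Bigr),
\qquad
\widehat F(\bk)=\frac1{(2\pi)^d}\int_{\TT^d}e_1\cdots e_{\ell_0}\,F(\bt)\,e_{\ell_0+1}\cdots e_\ell\,d\bt .
\]
Let $T_{\bn}(F)=[\widehat F(\boldsymbol\alpha-\boldsymbol\beta)]$, where $0\le\alpha_h,\beta_h<n_h$, and let $N_{\bn}=n_1\cdots n_d$. For a complex symbol $G$, the matrix $T_{\bn}(G)$ is built from the usual Fourier coefficients. Limits are taken along any sequence of multi-indices with $\min_hn_h\to\infty$.

The left, right, and sandwich kernels of \cite{LLS} have $\ell\le2$ and all $\bq_j=\I$. The two-sided quaternion Fourier transform \cite{ELS} has $d=\ell=2$, $\ell_0=1$, $\bq_1=\I$, and $\bq_2=\J$.

Put $P_j^\pm=\frac12\bigl(I\mp i\,\Phi(\bq_jI)\bigr)$, of order $2s$ if $j\le\ell_0$ and of order $2t$ otherwise. For $\eps\in\{\pm\}^\ell$, obtain $\bt^\eps$ from $\bt$ by multiplying the coordinates in $S_j$ by $\eps_j$, for each $j$. The \emph{embedded symbol} of $F$ is
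\begin{equation}\label{eq:G}
G_F(\bt)=\sum_{\eps\in\{\pm\}^\ell}P_1^{\eps_1}\cdots P_{\ell_0}^{\eps_{\ell_0}}\;\Phi\bigl(F(\bt^\eps)\bigr)\;P_{\ell_0+1}^{\eps_{\ell_0+1}}\cdots P_\ell^{\eps_\ell}.
\end{equation}
For single-axis kernels this is the symbol $G_\tau$ of \cite{LLS}.

\begin{theorem}[Embedding, singular values, and Schatten norms]\label{thm:embed}
Fix a kernel and $1\le p\le\infty$. The map $F\mapsto G_F$ is a bijection from $L^p(\TT^d;\HH^{s\times t})$ onto the set of $G\in L^p(\TT^d;\CC^{2s\times2t})$ with $G(-\bt)=G(\bt)^\sharp$ a.e. For every such $F$,
\begin{gather*}
\Phi(T_{\bn}(F))=T_{\bn}(G_F),\qquad \{T_{\bn}(F)\}_{\bn}\sim_\sigma G_F,\\
\|T_{\bn}(F)\|_p\le2^{\ell\,|1/p-1/2|}\Bigl(\frac{N_{\bn}}{(2\pi)^d}\Bigr)^{1/p}\|F\|_{L^p}.
\end{gather*}
\end{theorem}

When $s=t$, the symmetry of $G_F$ makes $\mu_{G_F}$ invariant under complex conjugation.

\subsection{Eigenvalue distribution}

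\begin{theorem}[Main theorem]\label{thm:main}
Fix $d\ge1$ and a kernel.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $s\ge1$ and $F\in L^1(\TT^d;\HH^{s\times s})$. If $\mu_{G_F}$ is rigid, then
\[
\{T_{\bn}(F)\}_{\bn}\sim_\lambda G_F .
\]
Without rigidity, the remaining conclusions of Theorem~\ref{thm:seq} still hold for $\Phi(T_{\bn}(F))$ and $G_F$.
\item Let $\mu\in\cP$ be conjugation-invariant and let $z_0\in\cH(\mu)$. Let $s\ge1$ be arbitrary if $d\ge2$, and sufficiently large if $d=1$. Then there is $F\in L^1(\TT^d;\HH^{s\times s})$ with $\mu_{G_F}=\mu$ such that every limit point $\nu$ of the eigenvalue measures of $\Phi(T_{\bn}(F))$ satisfies $U^\nu<U^\mu$ a.e.\ near $z_0$. In particular, no subsequence is canonically distributed.
\end{enumerate}
Hence a conjugation-invariant $\mu\in\cP$ is rigid if and only if all $L^1$ generating functions with $\mu_{G_F}=\mu$, of all block sizes, give canonical distribution.
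\end{theorem}

For conditions on the location of the eigenvalues, the converse needs no restriction on $d$ or $s$.

\begin{theorem}[Exact form of Tilli's theorem in $L^p$]\label{thm:range}
Fix $d,s\ge1$, a kernel, and $1\le p\le\infty$. For a conjugation-invariant Borel set $E\subset\CC$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\{T_{\bn}(F)\}_{\bn}\sim_\lambda G_F$ for every $F\in L^p(\TT^d;\HH^{s\times s})$ such that the eigenvalues of $G_F(\bt)$ lie in $E$ for a.e.\ $\bt$;
\item every $H^p$ function with boundary values a.e.\ in $E$ is constant.
\end{enumerate}
If $E$ is closed, they are also equivalent to:
\begin{enumerate}[label=\textup{(\roman*)},start=3]
\item $E$ has empty interior and every component of $\CC\setminus E$ is $p$-wide.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:classes}
Let $F\in L^1(\TT^d;\HH^{s\times s})$ and $G=G_F$. Each of the following conditions implies $\{T_{\bn}(F)\}_{\bn}\sim_\lambda G$.
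\begin{enumerate}[label=\textup{(\alph*)}]
\item The eigenvalues of $G$ are real a.e.
\item $R(G)$ is compact, with empty interior and connected complement.
\item For some $1\le p<\infty$, the law $\mu_G$ has a finite $p$-th moment, $R(G)$ has empty interior, and each component of $\CC\setminus R(G)$ contains a sector of angle $\pi/p$.
\item The eigenvalues of $G$ lie a.e.\ in a Borel polar set, for example a countable set.
\item The eigenvalues of $G$ lie a.e.\ on a Jordan curve, and $\mu_G$ dominates no positive multiple of its interior harmonic measure.
\end{enumerate}
\end{corollary}

If all $T_{\bn}(F)$ are Hermitian, then $G$ is Hermitian a.e., so (a) contains the eigenvalue part of \cite[Thm.~4.8]{LLS}. Case (b) contains \cite[Thm.~4.9]{LLS} and allows $F$ to be unbounded.

\begin{remark}\label{rem:complex}
Theorems~\ref{thm:main} and~\ref{thm:range} and Corollary~\ref{cor:classes} hold for complex sequences $\{T_{\bn}(G)\}_{\bn}$ with $G\in L^p(\TT^d;\CC^{s\times s})$, without conjugation invariance. In the proofs one uses the symbols $\phi$ of Appendix~\ref{app:toeplitz} directly, instead of their doubles.
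\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Tilli's condition fails in every $L^p$ with $p<\infty$.}
For $k\ge3$, let $E_k=\{z:z^k\in[1,\infty)\}$. This union of $k$ disjoint rays has empty interior. Its complement is connected and contains a sector of angle $2\pi/k$, so all $L^p$ symbols with eigenvalues in $E_k$ are canonically distributed when $p\ge k/2$. On the other hand, the function
\[
f(\zeta)=4^{1/k}\,\zeta\,(1+\zeta^k)^{-2/k}
\]
belongs to $H^p$ for all $p<k/2$ and satisfies $f(e^{i\theta})^k=\sec^2(k\theta/2)$. With a single-axis kernel, $F(\theta)=f(e^{\I\theta})$ has $G_F=f(e^{i\theta})I_2$ and $R(G_F)=E_k$. Every $T_n(F)$ is nilpotent, so all its eigenvalues are at distance $1$ from $E_k$. The threshold for $E_k$ is therefore exactly $p=k/2$.

\paragraph{Non-Hermitian symbols with real eigenvalues.}
Let $G=[g_{jk}]$ be tridiagonal with real entries in $L^1$ and $g_{j,j+1}g_{j+1,j}\ge0$ a.e. Its eigenvalues are real, so $\{T_{\bn}(G)\}_{\bn}\sim_\lambda G$ by Remark~\ref{rem:complex}. In \cite[Thm.~1.1]{AT} this is proved in one level for bounded entries, with the off-diagonal ones bounded below by a positive constant.

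\paragraph{Eigenvalues filling a circle.}
Let $\mu$ be the image of $3x^2\,dx/(2\pi^3)$ on $[-\pi,\pi)$ under $x\mapsto e^{ix}$. Its support is the whole unit circle, which violates Tilli's condition. Its density has infimum zero, so every $L^1$ symbol with this law is canonically distributed by Corollary~\ref{cor:classes}(e).

\paragraph{Eigenvalues filling a disc.}
There is a rigid conjugation-invariant measure equivalent to area on $\overline\DD$. Take increasing compact sets $C_j=-C_j$ of irrational numbers whose union has full measure in $[-1,1]$. The sets $K_j=\overline\DD\cap(C_j+iC_j)$ have connected complement. Enumerate the points with rational coordinates as $z_1,z_2,\dots$. For $h\le j$, Runge's theorem gives a polynomial $q$ such that $u_{hj}=\log^+|q|\in\cS$ vanishes on $K_j$ and is at least $1$ at $z_h$.

Let $M_j$ bound $u_{1j},\dots,u_{jj}$ on $\overline\DD$, and choose decreasing $\eps_j>0$ with $\eps_{j+1}M_j\le1/j$. Let $\mu$ have density proportional to $\eps_j$ on $K_j\setminus K_{j-1}$, where $K_0=\varnothing$. Then $\int u_{hj}\,d\mu\to0$ as $j\to\infty$, so no $z_h$ lies in the open set $\Omega(\mu)$. Thus $\mu$ is rigid by Theorem~\ref{thm:hull}(a). Normalized area itself is not rigid, because the submean inequality gives $\Omega(\mu)\supset\DD$ in that case.

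\section{Conclusions and open problems}\label{sec:concl}

Rigidity is the weakest condition on the eigenvalue law of an integrable symbol that guarantees canonical distribution, for any choice of Fourier axes. The following questions are not settled here.
\begin{itemize}
\item Does Theorem~\ref{thm:main}(b) hold for $d=1$ and every fixed $s$, in particular $s=1$?
\item An individual symbol with non-rigid law may still be canonically distributed. Deciding this requires information beyond the law, such as the regularity studied in \cite{Widom}.
\item Can the inequality defining $\Omega(\mu)$ be used to obtain convergence rates? Is the Schatten constant in Theorem~\ref{thm:embed} optimal?
\end{itemize}

\appendix

\section{Known results used in the paper}\label{app:known}

\begin{theorem}[\cite{Tilli98,TZ,ST}; see also {\cite[App.~A]{LLS}}]\label{thm:known}
Let $G\in L^p(\TT^d;\CC^{a\times b})$ with $1\le p\le\infty$. Then
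\[
\{T_{\bn}(G)\}_{\bn}\sim_\sigma G,
\qquad
\|T_{\bn}(G)\|_p\le\bigl(N_{\bn}/(2\pi)^d\bigr)^{1/p}\|G\|_{L^p}.
\]
\end{theorem}

We use the following facts of potential theory \cite[Chs.~2 and 3]{Ransford}.
\begin{enumerate}[label=(P\arabic*)]
\item For $m\in\cM$, the function $U^m$ is subharmonic, $\Delta U^m=2\pi m$, and $\{U^m=-\infty\}$ is a Borel polar set. The mean of $U^m$ on $|z|=R$ is $m(\CC)\log R+o(1)$ as $R\to\infty$.
\item An inequality that holds a.e.\ between two subharmonic functions holds everywhere.
\item Let $v_1,v_2$ be subharmonic on $\CC$ with $v_1\le v_2$ on a circle. The function equal to $v_2$ inside the circle and to $\max(v_1,v_2)$ elsewhere is subharmonic.
\item A function that is subharmonic off a compact polar set and bounded above near it extends subharmonically across that set.
\end{enumerate}

We also use two facts on Hardy spaces \cite[Ch.~2]{Duren}.
\begin{enumerate}[label=(H\arabic*)]
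\item An $H^1$ function with boundary values in $L^p$ belongs to $H^p$. For $p<\infty$, a holomorphic $f$ is in $H^p$ if and only if $|f|^p$ has a harmonic majorant on $\DD$, and then $f(r\,\cdot)\to f$ in $L^p$ and a.e.\ as $r\uparrow1$.
\item For $f\in H^1$, Jensen's inequality gives $\delta_{f(0)}\prec\mu_f$. If $f$ is nonconstant, then $U^{\mu_f}(z)>\log|z-f(0)|$ for all $z\in f(\DD)$, and $\mu_f$ has no atoms.
\end{enumerate}

\section{Proofs of the results on rigid measures}\label{app:rigid}

Let $\sigma_r$ be the uniform probability measure on $|z|=r$, and let $k_r(z)=\log^+(r/|z|)$. For $m\in\cM$,
\begin{equation}\label{eq:smooth}
(U^m*\sigma_r)(z)=\int\log\max(r,|z-w|)\,dm(w),
\qquad
U^m*\sigma_r=U^m+m*k_r,
\end{equation}
where the second identity holds wherever $U^m$ is finite.

\subsection*{Preliminary lemmas}
The first three lemmas are standard, and we include their short proofs.

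\begin{lemma}\label{lem:rep}
Let $m_1,m_2\in\cM$ have the same mass $t$. If $v$ is subharmonic on $\CC$ and $U^{m_1}\le v\le U^{m_2}$ outside a compact set, then $v=U^\tau$ for some $\tau\in\cM$ of mass $t$.
\end{lemma}

\begin{proof}
Let $\tau=\Delta v/(2\pi)$, and let $M(R)$ be the mean of $v$ on $|z|=R$. By (P1) and Jensen's formula,
\[
M(R)=t\log R+o(1),\qquad M(R)-M(1)=\int_1^R\tau(\{|w|\le x\})\,\frac{dx}x .
\]
Hence $\tau(\CC)=t$ and $\int_1^\infty\tau(\{|w|>x\})\,dx/x<\infty$, so $\tau\in\cM$. By Weyl's lemma, $v=U^\tau+h$ with $h$ harmonic. On $|z|=R$, both $v$ and $U^\tau$ are at most $O(\log R)$ and have means $t\log R+o(1)$. The mean of $|h|$ is therefore $O(\log R)$, and $h$ is constant by Poisson's formula. Comparing means gives $h=0$.
\end{proof}

Consequently, a continuous subharmonic function belongs to $\cS$ if it equals $\gamma+U^\alpha$ outside a compact set, with $\alpha$ compactly supported. In particular, $u\in\cS$ implies $u^+\in\cS$.

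\begin{lemma}[Continuity principle]\label{lem:cont}
Let $m\in\cM$, $Y=\{U^m>-\infty\}$, and $\eps>0$. There is a compact $K\subset Y$ with $m(Y\setminus K)<\eps$ such that $m_K=m|_K$ satisfies $\sup_\CC m_K*k_r\to0$ as $r\downarrow0$. The potential $U^{m_K}$ is finite and continuous.
\end{lemma}

\begin{proof}
On $Y$ we have $m*k_r\downarrow0$. Egorov's theorem gives a compact $K\subset Y$ with $m(Y\setminus K)<\eps$ on which the convergence is uniform. Given $z\in\CC$, let $z'$ be a nearest point of $K$. For $w\in K$ we have $|z'-w|\le2|z-w|$, so $m_K*k_r(z)\le m*k_{2r}(z')$. This proves the first claim. By \eqref{eq:smooth}, $U^{m_K}$ is then a uniform limit of continuous functions.
\end{proof}

\begin{lemma}\label{lem:polar}
If $\nu\prec\mu$ and $\mu$ is carried by a Borel polar set, then $\nu=\mu$.
\end{lemma}

\begin{proof}
Let $K$ be a compact polar set and $\mu_K=\mu|_K$. Off $K$, the function $U^\nu-U^{\mu_K}$ is subharmonic and at most $U^{\mu-\mu_K}$. By (P4) it extends subharmonically to $\CC$. Since $K$ has zero area, taking Laplacians gives $\nu\ge\mu_K$. Inner regularity gives $\nu\ge\mu$, and the masses are equal.
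\end{proof}

\subsection*{A gap between potentials gives point evaluations}

\begin{lemma}\label{lem:gap}
Let $\mu\in\cP$ and $\nu\prec\mu$. If $U^\nu(z_0)<U^\mu(z_0)$, then $z_0\in\Omega(\mu)$.
\end{lemma}

\begin{proof}
We may assume $z_0=0$. Choose real numbers with $U^\nu(0)<\gamma<\gamma'<U^\mu(0)$.

\emph{Step 1: the gap persists on a circle.} This is a classical radial projection argument. Since $U^\mu(0)$ is finite, $\mu(\{0\})=0$, and
\[
\min_{|z|=r}U^\mu(z)-U^\mu(0)\ \ge\ q(r):=\int\log\Bigl|1-\frac r{|w|}\Bigr|\,d\mu(w).
\]
The function $\Theta(y)=y^{-1}\int_0^y\log|1-x|\,dx$ is bounded below on $(0,\infty)$ and tends to $0$ as $y\downarrow0$. By the theorems of Fubini and Fatou,
\[
\liminf_{\rho\downarrow0}\frac1\rho\int_0^\rho q(r)\,dr=\liminf_{\rho\downarrow0}\int\Theta(\rho/|w|)\,d\mu(w)\ge0 .
\]
Thus $U^\mu\ge\gamma'$ on arbitrarily small circles about $0$. As $U^\nu$ is upper semicontinuous, there is $r\in(0,1)$ with
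\begin{equation}\label{eq:circle}
U^\nu\le\gamma<\gamma'\le U^\mu\qquad\text{on }|z|=r .
\end{equation}

\emph{Step 2: an auxiliary function.} Since $\nu\ne\mu$, Lemma~\ref{lem:polar} shows that $\mu(\{U^\mu>-\infty\})>0$. Lemma~\ref{lem:cont} then gives a compactly supported probability measure $\kappa\le C_0\mu$ with continuous potential. The function $U^\kappa(z)-\log(1+|z|)$ is bounded. We can therefore choose first $A$ and then $\eta>0$ so that, for all $|y|\le r/2$, the function
\[
h_y(z)=A+U^\kappa(z)-\log|z-y|
\]
is nonnegative on $\CC$ and satisfies $\eta h_y\le\gamma'-\gamma$ on $|z|=r$.

\emph{Step 3: gluing.} Fix $|y|\le r/2$ and put
\[
v_1=U^\nu+\eta U^\kappa,\qquad v_2=U^\mu+\eta\log|\cdot-y|-\eta A .
\]
On $|z|=r$ we have $v_1\le v_2$, by \eqref{eq:circle} and the choice of $\eta$. Let $v$ be the subharmonic function given by (P3). Since $\nu\prec\mu$ and $h_y\ge0$, we have $v\le U^{\mu+\eta\kappa}$ everywhere. Also $v\ge U^{\nu+\eta\kappa}$ for $|z|>r$. By Lemma~\ref{lem:rep}, $v=U^\tau$ with $\tau\prec\mu+\eta\kappa$. Near $y$ we have $v=v_2$, so $\tau\ge\eta\delta_y$. For nonnegative $u\in\cS$, relation \eqref{eq:order} now gives
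\[
\eta\,u(y)\le\int u\,d\tau\le(1+\eta C_0)\int u\,d\mu .
\]
The constants do not depend on $y$, so $0\in\Omega(\mu)$.
\end{proof}

\subsection*{The cost of a measure}
Fix $\mu\in\cP$ and write $\Omega=\Omega(\mu)$. For a compactly supported probability measure $m$, define
\[
\cU=\Bigl\{u\in\cS:\ u\ge0,\ \int u\,d\mu\le1\Bigr\},
\qquad
c(m)=\sup_{u\in\cU}\int u\,dm .
\]
The family $\cU$ is uniformly bounded on compact subsets of $\Omega$, so $c(m)<\infty$ if $m$ is supported in $\Omega$. When $c(m)<\infty$, scaling gives $\int u\,dm\le c(m)\int u\,d\mu$ for all nonnegative $u\in\cS$.

\begin{lemma}\label{lem:attain}
If $c(a)<\infty$, there is a probability measure $b$ with $a\prec b$ and $b\le c(a)\mu$.
\end{lemma}

\begin{proof}
The set $X=\{h\mu:0\le h\le c(a)\}$ is convex and compact in the weak-$*$ topology of $L^\infty(\mu)$, and $\cS\subset L^1(\mu)$. By \eqref{eq:order} we need $b\in X$ with $\int u\,db\ge\int u\,da$ for all $u\in\cS$. By compactness, it suffices to satisfy finitely many of these inequalities, say for $u_1,\dots,u_k$.

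Suppose this is impossible. The compact convex set $\{(\int u_j\,d(b-a))_j:b\in X\}$ then misses the closed positive orthant of $\RR^k$. Separation gives a nonnegative combination $u$ of the $u_j$ with $\int u\,db<\int u\,da$ for all $b\in X$. Taking $h=c(a)\mathbf 1_{\{u>0\}}$ yields $c(a)\int u^+d\mu<\int u^+da$. This is a contradiction, since $u^+\in\cS$.
\end{proof}

\begin{lemma}\label{lem:usc}
Let $m_n\to m$ weakly, where all are probability measures on a compact set $L\subset\Omega$. If $U^m$ is finite everywhere, then $\limsup_nc(m_n)\le c(m)$.
\end{lemma}

\begin{proof}
Write $L_r$ for the closed $r$-neighborhood of $L$, and choose $r_0>0$ with $L_{2r_0}\subset\Omega$. All $u\in\cU$ are bounded by one constant $A$ on $L_{2r_0}$. Testing $\Delta u$ against a cutoff function shows that the measures $\alpha_u=\Delta u/(2\pi)$ satisfy $\alpha_u(L_{r_0})\le A'$, with $A'$ independent of $u$.

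For $r\le r_0$, let $u_r(z)$ be the mean of $u$ on the disc of radius $r$ about $z$. Then
\[
u\le u_r\le u*\sigma_r=u+\alpha_u*k_r .
\]
For fixed $r$, the functions $u_r$ with $u\in\cU$ are uniformly bounded and equicontinuous on $L$. By the Arzel\`a--Ascoli theorem, $\int u_r\,dm_n\to\int u_r\,dm$ uniformly in $u$. Hence
\[
\limsup_nc(m_n)\le\sup_{u\in\cU}\int u_r\,dm .
\]
Given $\eps>0$, take $K$ from Lemma~\ref{lem:cont}. Then
\[
\int u_r\,dm\le A\eps+\int u\,dm_K+\int m_K*k_r\,d\alpha_u\le A\eps+c(m)+A'\sup_\CC m_K*k_r .
\]
Let $r\downarrow0$ and then $\eps\downarrow0$.
\end{proof}

\subsection*{Approximation by boundary laws}
The next lemma is a version of the approximation theorems of \cite{Poletsky,BS} that keeps prescribed Taylor coefficients. The iteration in its second step is a form of the divisible sandpile \cite{LP}.

\begin{lemma}\label{lem:discs}
Let $f$ be a polynomial, $a=\mu_f$, and $a\prec b$. Let $L\supset f(\partial\DD)$ be compact, and suppose that $U^b=U^a$ off $L$. Let $V\supset L$ be bounded and open, and let $N\ge1$. Denote by $\cG$ the set of polynomials $g$ such that $g(\partial\DD)\subset V$ and $\zeta^N$ divides $g-f$. Then $b$ belongs to the weak closure $\cR$ of $\{\mu_g:g\in\cG\}$.
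\end{lemma}

\begin{proof}
Put $\delta(z)=\dist(z,\CC\setminus V)$. Note that $a\in\cR$.

\emph{Step 1: $\cR$ is stable under one random step.} Let $m\in\cR$, and let $\rho$ be a Borel function on $\overline V\times\partial\DD$ with $0\le\rho(z,x)\le\delta(z)$. Let $Z,X,\xi$ be independent, with $Z$ of law $m$ and $X,\xi$ uniform on $\partial\DD$. We claim that the law $m^\rho$ of $Z+\rho(Z,X)\xi$ belongs to $\cR$.

Almost everywhere for the law of $(Z,X)$, the function $\rho$ is a limit of continuous functions $\rho_n$ with $0\le\rho_n\le(1-1/n)\delta$. Since $\cR$ is closed, we may assume that $\rho$ is continuous and $\rho\le\vartheta\delta$ with $\vartheta<1$. Then $m\mapsto m^\rho$ is weakly continuous, so we may also assume that $m=\mu_g$ with $g\in\cG$.

For $j\ge1$, choose a trigonometric polynomial $q_j$ with
\[
|q_j(\zeta)-\rho(g(\zeta),\zeta^j)|<1/j,\qquad |q_j(\zeta)|<\delta(g(\zeta))\qquad(\zeta\in\partial\DD).
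\]
For large $M$, the function $g+q_j\zeta^M$ belongs to $\cG$. If $\zeta$ is uniform on $\partial\DD$, then $(\zeta,\zeta^M)$ converges in law to a pair of independent uniform variables, as one checks on monomials. Letting $M\to\infty$ shows that the law of $g(\zeta)+q_j(\zeta)\xi$ is in $\cR$. For the same reason these laws tend to $m^\rho$ as $j\to\infty$. This proves the claim.

\emph{Step 2: reaching $b$.} Fix $0<r<\min_L\delta$, and let $I_r$ be the area integral of $k_r$. We identify absolutely continuous measures with Borel densities. Put
\[
a_0=a*k_r/I_r,\qquad b^{(r)}=b*k_r/I_r,\qquad \beta_0=(U^b-U^a)/I_r .
\]
The function $\beta_0$ is nonnegative, integrable, and zero off $L$. The density $k_r/I_r$ is a mixture of the measures $\sigma_{r'}$ with $r'\le r$, so $a_0\in\cR$ by Step 1. Define recursively
\[
t_j=\min(a_j,\beta_j),\qquad a_{j+1}=a_j-t_j+t_j*\sigma_r,\qquad \beta_{j+1}=\beta_j-t_j .
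\]
Each $t_j$ vanishes off $L$. Apply Step 1 with $\rho(z,\cdot)$ equal to $r$ on an arc of normalized length $t_j(z)/a_j(z)$ and to $0$ elsewhere, where $0/0=0$. This shows inductively that $a_j\in\cR$. Moreover,
\begin{equation}\label{eq:invariant}
a_j+\beta_j*\sigma_r-\beta_j=b^{(r)}\qquad\text{a.e.}
\end{equation}
For $j=0$ this follows from \eqref{eq:smooth}, and the recursion leaves the left side unchanged.

Since $\sum_j\int t_j\le\int\beta_0$, the sequences $a_j$ and $\beta_j$ converge in $L^1$. Their limits satisfy \eqref{eq:invariant} and $\min(a_\infty,\beta_\infty)=0$ a.e. The function $\beta_\infty*\sigma_r-\beta_\infty$ is nonnegative where $\beta_\infty=0$. Where $\beta_\infty>0$ it equals $b^{(r)}$, which is also nonnegative. Its integral is zero, so it vanishes a.e. Thus $b^{(r)}=a_\infty\in\cR$. Finally, $b^{(r)}\to b$ weakly as $r\downarrow0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hull}}

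\emph{The inclusion $\cH(\mu)\subset\Omega(\mu)$.} Let $f\in H^1$ be nonconstant with $\mu_f\le C\mu$. By (H2), Lemma~\ref{lem:gap} applies to $\delta_{f(0)}\prec\mu_f$ at the point $f(0)$. Hence $f(0)\in\Omega(\mu_f)\subset\Omega(\mu)$.

\medskip\noindent
\emph{The inclusion $\Omega(\mu)\subset\cH(\mu)$.} Let $z_0\in\Omega=\Omega(\mu)$. Choose $r>0$ so that $f_1(\zeta)=z_0+r\zeta$ maps $\partial\DD$ into $\Omega$, and fix a finite $\Lambda>c(\mu_{f_1})$. Let $\cB$ be the set of probability measures $b\le\Lambda\mu$. It is weakly closed. Distances between measures refer to the L\'evy--Prokhorov metric. Call a nonconstant polynomial $f$ \emph{admissible} if $f(\partial\DD)\subset\Omega$ and $c(\mu_f)<\Lambda$.

\medskip\noindent
\textbf{Claim.} \emph{Let $f$ be admissible, $N>\deg f$, and $\eta>0$. There is an admissible $g$ such that $\zeta^N$ divides $g-f$ and $\dist(\mu_g,\cB)<\eta$.}

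\medskip
Put $a=\mu_f$. The potential $U^a$ is finite and continuous, because Jensen's formula expresses it through the roots of $f-z$. Lemma~\ref{lem:attain} gives $b$ with $a\prec b\le c(a)\mu$; in particular $b\in\cB$. For $\eps>0$, let
\[
L_\eps=\{z:U^b(z)-U^a(z)\ge\eps\}.
\]
This set is closed, since $U^b$ is upper semicontinuous. It is bounded, since as $z\to\infty$ we have $U^a(z)-\log|z|\to0$ and
\[
U^b(z)-\log|z|\le\int\log(1+|w|/|z|)\,db(w)\to0 .
\]
By Lemma~\ref{lem:gap}, $L_\eps\subset\Omega(b)\subset\Omega$. Hence $L=L_\eps\cup f(\partial\DD)$ is a compact subset of $\Omega$.

By Lemma~\ref{lem:rep}, there is a probability measure $b_\eps$ with
\[
U^{b_\eps}=\max(U^a,\,U^b-\eps).
\]
This potential is finite everywhere and equals $U^a$ off $L$, so $b_\eps$ is supported in $L$. Also $a\prec b_\eps\prec b$, which gives $c(b_\eps)\le c(a)<\Lambda$. Since $|U^{b_\eps}-U^b|\le\eps$, we have $b_\eps\to b$ weakly as $\eps\downarrow0$. Fix $\eps$ with $\dist(b_\eps,b)<\eta$.

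Choose a bounded open $V$ with $L\subset V\subset\overline V\subset\Omega$. Lemma~\ref{lem:discs} gives polynomials $g_n$ with $g_n(\partial\DD)\subset V$, with $g_n-f$ divisible by $\zeta^N$, and with $\mu_{g_n}\to b_\eps$. They are nonconstant because $N>\deg f$. By Lemma~\ref{lem:usc}, $c(\mu_{g_n})<\Lambda$ for large $n$. Any $g_n$ with $n$ large enough proves the claim.

\medskip
Starting from $f_1$, the claim yields admissible polynomials $f_k$ and increasing integers $n_k\ge\deg f_k$ such that
\begin{equation}\label{eq:iteration}
\zeta^{2n_k}\ \text{divides}\ f_{k+1}-f_k,\qquad \dist(\mu_{f_{k+1}},\cB)<1/k .
\end{equation}
For $R>0$, let $u_R(z)=|z|$ if $|z|\le R$, and $u_R(z)=R+R\log(|z|/R)$ otherwise. Then $u_R\in\cS$ and $0\le u_R\le|z|$. Taking $R\ge\max_{\partial\DD}|f_k|$ gives
\[
\|f_k\|_{H^1}=\int u_R\,d\mu_{f_k}\le\Lambda\int|z|\,d\mu .
\]
So the $f_k$ are bounded in $H^1$, and their Taylor coefficients stabilize by \eqref{eq:iteration}. They therefore converge locally uniformly in $\DD$ to some $f\in H^1$, with $f(0)=z_0$ and $f'(0)=r\ne0$.

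Let $\mathsf K_n$ be the Fej\'er kernel with Fourier coefficients $(1-|j|/n)^+$. The de la Vall\'ee Poussin kernel $\mathsf V_n=2\mathsf K_{2n}-\mathsf K_n$ has coefficients $1$ for $|j|\le n$ and $0$ for $|j|\ge2n$. Since $\deg f_k\le n_k$ and $f-f_k$ vanishes to order at least $2n_k$ at $0$, we have $f_k=f*\mathsf V_{n_k}$ on $\partial\DD$. By Fej\'er's theorem, $f_k\to f$ in $L^1(\partial\DD)$. Thus $\mu_{f_k}\to\mu_f$ weakly, and \eqref{eq:iteration} gives $\mu_f\le\Lambda\mu$. Hence $z_0\in\cH(\mu)$, and (a) is proved.

\medskip\noindent
\emph{Parts (b) and (c).} Part (b) follows from (a) and Lemma~\ref{lem:gap}. If $\mu$ is rigid and $\nu\prec\mu$, then (b) gives $U^\nu=U^\mu$, so $\nu=\mu$. If $\mu$ is not rigid, take a nonconstant $f\in H^1$ and $t>0$ with $t\mu_f\le\mu$. By (H2), the measure $\nu=\mu-t\mu_f+t\delta_{f(0)}$ satisfies $\nu\prec\mu$ and $\nu\ne\mu$. \qed

\subsection*{Proof of Theorem~\ref{thm:seq}}
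Write $\nu_n=\nu_{A_n}$. Weyl's inequality $\sum_j|\lambda_j(A_n)|\le\|A_n\|_1$ shows that the $\nu_n$ have bounded first moments. So they are tight, and their limit points belong to $\cP$.

Fix $z\in\CC$ and $\eps>0$, and put $\psi_\eps(x)=\log\max(x,\eps)$. Denoting singular values by $\mathsf s_j$, we have
\[
U^{\nu_n}(z)=\frac1{d_n}\log|\det(A_n-zI)|\le\frac1{d_n}\sum_j\psi_\eps\bigl(\mathsf s_j(A_n-zI)\bigr).
\]
The singular value measures of $A_n-zI$ have bounded first moments, and $\psi_\eps(x)=o(x)$ at infinity. The right side therefore converges to
\[
\frac1{q|D|}\int_D\sum_j\psi_\eps\bigl(\mathsf s_j(G(x)-zI)\bigr)\,dx .
\]
As $\eps\downarrow0$ this decreases to $U^{\mu_G}(z)$. Hence $\limsup_nU^{\nu_n}(z)\le U^{\mu_G}(z)$.

Suppose that $\nu_n\to\nu$ along a subsequence, and let $K$ be compact. The map $w\mapsto\log|\cdot-w|$ is continuous from $\CC$ to $L^1(K)$, with norm $O(\log(2+|w|))$. By the first moment bound it is uniformly integrable with respect to the $\nu_n$. Its integrals therefore converge in norm, that is, $U^{\nu_n}\to U^\nu$ in $L^1(K)$. It follows that $U^\nu\le U^{\mu_G}$ a.e., and $\nu\prec\mu_G$ by (P2).

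By Theorem~\ref{thm:hull}(b), $U^\nu=U^{\mu_G}$ off $\cH(\mu_G)$. Taking Laplacians gives $\nu=\mu_G$ outside the closure of $\cH(\mu_G)$. These identities hold for every limit point, which proves (a) and (b). \qed

\subsection*{Proof of Proposition~\ref{prop:criteria}}
(a) If $f\in H^1$ and $\mu_f\le C\mu$, then $f\in H^p$ by (H1), and $\mu_f$ is carried by the same $p$-rigid set. So $f$ is constant.

(b) Let $E$ be closed, and let $f\in H^p$ be nonconstant with $\mu_f(E)=1$. We show that a component $O$ of $\CC\setminus E$ that meets $f(\DD)$ is not $p$-wide. Since $f(\DD)$ is open, such a component exists when $E$ has empty interior, so this proves sufficiency.

After composing $f$ with an automorphism of $\DD$, we may assume $f(0)\in O$. Let $\psi(z)=|z|^p$ if $p<\infty$, and $\psi(z)=(|z|-\|f\|_{H^\infty})^+$ if $p=\infty$. Exhaust $O$ by increasing, relatively compact, regular domains $O_j\ni f(0)$. Obtain $\psi_j$ from $\psi$ by solving the Dirichlet problem in $O_j$ and leaving $\psi$ unchanged elsewhere. The $\psi_j$ are continuous and subharmonic, satisfy $\psi\le\psi_j\le\psi_{j+1}$, and equal $\psi$ on $E$. Each $\psi_j-\psi$ is bounded. The submean inequality and (H1) give
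\[
\psi_j(f(0))\le\lim_{r\uparrow1}\int_{\partial\DD}\psi_j(f(r\,\cdot))=\int\psi\,d\mu_f<\infty .
\]
If $p<\infty$, Harnack's theorem shows that $\lim_j\psi_j$ is a harmonic majorant of $|z|^p$ on $O$. If $p=\infty$, the right side is zero. Then $\psi_j=0$ on $O_j$ by the minimum principle, so $\psi=0$ on $O$ and $O$ is bounded.

For necessity, if $E$ contains a disc, a nonconstant affine function has boundary values in $E$. Suppose instead that some component $O$ is not $p$-wide. Positive harmonic functions on the plane or the punctured plane are constant, so $O$ omits at least two points. Let $f:\DD\to O$ be a universal covering map. It belongs to $H^p$ by (H1), or by boundedness of $O$ if $p=\infty$. No radial limit of $f$ lies in $O$. Otherwise the end of the radius would stay in a single sheet over a small disc, and would converge to a point of $\DD$. So the boundary values lie in $\partial O\subset E$.

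(c) The existence of a harmonic majorant of $|z|^p$ is invariant under translations and rotations of the domain. A majorant on the sector $|\arg z|<\pi/(2p)$ would give, through $w=z^p$, a majorant of $|w|$ on the right half-plane. By (H1), the function $(1+\zeta)/(1-\zeta)$ would then be in $H^1$, which is false.

(d) If $\mu_f$ is carried by a Borel polar set, then (H2) and Lemma~\ref{lem:polar} give $\mu_f=\delta_{f(0)}$. So $f$ is constant.

(e) Let $O$ be the interior of the curve, and let $f\in H^1$ be nonconstant with $\mu_f\le C\mu$. Then $f\in H^\infty$ by (H1). By the proof of (b), the open set $f(\DD)$ misses the exterior of the curve, so $f(\DD)\subset O$. If $h$ is continuous on $\overline O$ and harmonic in $O$, then $h(f(0))=\int h\,d\mu_f$. Thus $\mu_f$ is the harmonic measure of $O$ at $f(0)$. By Harnack's inequality it dominates a positive multiple of $\omega$, and so does $\mu$. Conversely, $\omega$ is the boundary law of a Riemann map onto $O$. \qed

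\section{Proofs of the Toeplitz results}\label{app:toeplitz}

\subsection*{Proof of Theorem~\ref{thm:embed}}
The matrix $\Phi(\bq_jI)$ is skew-Hermitian with square $-I$. Hence $P_j^+$ and $P_j^-$ are complementary orthogonal projections, and
\[
\Phi(e^{-\bq_jx}I)=e^{-ix}P_j^++e^{ix}P_j^-\qquad(x\in\RR).
\]
Insert this in $\Phi(\widehat F(\bk))$ and expand. The term indexed by $\eps$ carries the phase $e^{-i\langle\bk,\bt^\eps\rangle}$. The substitution $\bt\mapsto\bt^\eps$ in that term gives $\Phi(\widehat F(\bk))=\widehat{G_F}(\bk)$. Thus $\Phi(T_{\bn}(F))=T_{\bn}(G_F)$, and the singular value distribution follows from Theorem~\ref{thm:known}.

Let $r_j$ change the signs of the coordinates in $S_j$. For complex matrix functions $X$, define
\[
\cE_jX=\begin{cases}P_j^+X+P_j^-(X\circ r_j),&j\le\ell_0,\\ XP_j^++(X\circ r_j)P_j^-,&j>\ell_0,\end{cases}
\qquad
\cE=\cE_1\cdots\cE_{\ell_0}\,\cE_\ell\cdots\cE_{\ell_0+1}.
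\]
Then $G_F=\cE(\Phi\circ F)$. Each $\cE_j$ is a bounded involution of $L^p$, so $\cE$ is invertible. Since $(P_j^\pm)^\sharp=P_j^\mp$, we have
\[
(\cE X)(\bt)^\sharp=\cE(X^\sharp)(-\bt).
\]
Therefore $G=\cE X$ satisfies $G(-\bt)=G(\bt)^\sharp$ a.e.\ if and only if $X^\sharp=X$ a.e. This proves the bijection.

Each $\cE_j$ is an isometry of $L^2$. Its norm is at most $\sqrt2$ on $L^\infty$ and on $L^1$, because
\[
\|P_j^+X+P_j^-Y\|_\infty^2\le\|X\|_\infty^2+\|Y\|_\infty^2,
\qquad
\|P_j^+X\|_1+\|P_j^-X\|_1\le\sqrt2\,\|X\|_1,
\]
and likewise for right multiplication. The second inequality is clear for $X$ of rank one, and follows in general from the singular value decomposition. Complex interpolation between these Schatten-valued spaces gives $\|\cE_j\|_{L^p\to L^p}\le2^{|1/p-1/2|}$. The Schatten bound now follows from Theorem~\ref{thm:known} and $\|\Phi(A)\|_p=2^{1/p}\|A\|_p$. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}
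(a) For $G\in L^1$ we have $T_{\bn}(G)-zI=T_{\bn}(G-zI)$. By Theorem~\ref{thm:known}, the sequence $\{T_{\bn}(G)\}_{\bn}$ satisfies the hypotheses of Theorem~\ref{thm:seq}. Apply this to $G=G_F$ and use Theorem~\ref{thm:embed}.

(b) For $\phi\in L^p(\TT^d;\CC^{s\times s})$, define its \emph{double}
\[
\widetilde\phi(\bt)=\diag\bigl(\phi(\bt),\overline{\phi(-\bt)}\bigr).
\]
It satisfies $\widetilde\phi(-\bt)=\widetilde\phi(\bt)^\sharp$, so by Theorem~\ref{thm:embed} it equals $G_F$ for some $F\in L^p$. The matrix $T_{\bn}(\widetilde\phi)$ is permutation similar to $T_{\bn}(\phi)\oplus\overline{T_{\bn}(\phi)}$. If $\check m$ denotes the image of $m$ under conjugation, then $\mu_{\widetilde\phi}=\frac12(\mu_\phi+\check\mu_\phi)$.

Choose a nonconstant $f\in H^1$ and $C\ge2$ with $f(0)=z_0$ and $\mu_f\le C\mu$. If $d=1$, let $s\ge C$ and $t=1/s$. If $d\ge2$, let $t=1/C$. In both cases
\[
\mu'=\frac{\mu-t\mu_f}{1-t}\in\cP .
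\]
Every probability measure on $\CC$ is the law of a Borel function on an interval with normalized length. We use this to define $\phi$.
\begin{itemize}
\item If $d=1$, take $g$ on $[-\pi,\pi)$ with law $\mu'$, and put
\[
\phi(\theta)=\diag\bigl(f(e^{i\theta}),g(\theta),\dots,g(\theta)\bigr).
\]
\item If $d\ge2$, split $[-\pi,\pi)$ into intervals $J,J'$ with $|J|=2\pi t$. Take $g$ on $J'$ with law $\mu'$, and put
\[
\phi(\bt)=\begin{cases}f(e^{i\theta_1})I_s,&\theta_2\in J,\\ g(\theta_2)I_s,&\theta_2\in J'.\end{cases}
\]
\end{itemize}
Let $\phi_0$ be the symbol obtained by replacing $f$ with the constant $z_0$. Both symbols are integrable, and
\[
\mu_\phi=\mu,\qquad \mu_{\phi_0}=\mu_0:=\mu-t\mu_f+t\delta_{z_0}\prec\mu .
\]

The matrices $T_{\bn}(\phi)$ and $T_{\bn}(\phi_0)$ have the same characteristic polynomial. For $d=1$, both split into direct sums that differ only in one summand, namely the triangular matrix $T_n(f)$ versus $z_0I$. For $d\ge2$, both are block triangular with respect to the first level and have the same diagonal blocks.

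Take $F$ with $G_F=\widetilde\phi$. Then $\mu_{G_F}=\mu$, and $\Phi(T_{\bn}(F))$ has the same eigenvalues as $T_{\bn}(\widetilde\phi_0)$. By Theorem~\ref{thm:seq} applied to $\widetilde\phi_0$, every limit point $\nu$ satisfies $\nu\prec\frac12(\mu_0+\check\mu_0)$. Since $\check\mu_0\prec\check\mu=\mu$, we obtain
\[
U^\mu(z)-U^\nu(z)\ \ge\ \frac t2\bigl(U^{\mu_f}(z)-\log|z-z_0|\bigr)\qquad\text{for a.e. }z .
\]
By (H2), the right side is positive on $f(\DD)$, which is a neighborhood of $z_0$. \qed

\subsection*{Proof of Theorem~\ref{thm:range}}
Assume (ii), and let $F$ be as in (i). Then $\mu_{G_F}$ has a finite $p$-th moment and is carried by $E$. It is rigid by Proposition~\ref{prop:criteria}(a), and Theorem~\ref{thm:main}(a) gives (i).

If (ii) fails, take a nonconstant $f\in H^p$ with $\mu_f(E)=1$. Put $\phi(\bt)=f(e^{i\theta_1})I_s$, and take $F\in L^p$ with $G_F=\widetilde\phi$. The eigenvalues of $G_F$ lie a.e.\ in $E$, and $\mu_{G_F}$ has no atoms by (H2). The only eigenvalues of $\Phi(T_{\bn}(F))$ are $f(0)$ and $\overline{f(0)}$. So (i) fails.

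For closed $E$, the equivalence of (ii) and (iii) is Proposition~\ref{prop:criteria}(b). \qed

\subsection*{Proof of Corollary~\ref{cor:classes}}
By Theorem~\ref{thm:main}(a), it suffices to check that $\mu_G$ is rigid, and we use Proposition~\ref{prop:criteria}. Case (c) follows from its parts (a)--(c). Case (a) follows in the same way with $p=1$ and the closed set $\RR$. Case (b) follows from parts (a) and (b) with $p=\infty$. Case (d) follows from parts (a) and (d), and case (e) from part (e). \qed

\end{document}
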